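# How much can coordinate descent gain over conjugate gradient for Lasso Jacobians?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based tuning of the Lasso needs the Jacobian of the solution, which solves a linear system on the support. Bertrand et al. (2020) compute it by cyclic coordinate descent, prove a linear rate, and report that this can outperform conjugate gradient. We determine how large the advantage can be. The support is known and consists of $s$ linearly independent columns, conjugate gradient uses diagonal scaling, and arithmetic is exact. Errors are measured in the energy norm, for the worst right-hand side.

The published rate turns out never to be better than the classical rate of conjugate gradient. The algorithm itself can be much better. On the class of designs for which two epochs halve the error, every deterministic method that only multiplies by the Gram matrix needs $\Omega(s^{1/9})$ products to do so, in the worst case. With $k$ epochs, $2\le k\le s^2$ and $s$ large, the optimal number of products is $k^{1/3}s^{1/3-\Theta(1/k)}$ up to constant factors. It follows that the largest possible speed-up of cyclic coordinate descent (Gauss–Seidel) over conjugate gradient is $\Theta(s^{1/3}/\log^{2/3}s)$.

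## 1 Introduction

The regularization parameter of the Lasso (Tibshirani, 1996) can be selected by gradient descent on a validation criterion. Each step needs the derivative of the regression coefficients with respect to this parameter. Once the support is known, that derivative solves a positive definite linear system.

Two families of iterative methods apply. *Conjugate gradient* (CG) and its relatives access the system through matrix–vector products. The *implicit forward differentiation* algorithm of Bertrand et al. (2020, Algorithm 2) updates one coordinate at a time, in cyclic order. One of its epochs costs as much as one product.

Proposition 2 of that paper bounds the error through a factor $C<1$, the norm of a product of projections. Its experiments include a dataset on which the algorithm is faster than CG, which the authors attribute to ill-conditioning. This raises three questions. Can $C$ account for such an advantage? How far can $C$ be from the true speed? How large can the true advantage be?

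Our results are the following.

- The factor $C$ is **never smaller** than the Chebyshev factor that governs diagonally scaled CG, and this inequality is sharp (Proposition 1).
- We consider the designs on which $k\ge2$ epochs halve every error. We bound from both sides the number of products that deterministic matrix–vector methods need on this class (Theorem 3). It is already polynomial in the support size $s$ for $k=2$.
- The largest speed-up over diagonally scaled CG, counted in iterations needed to halve every error, is $\Theta(s^{1/3}/\log^{2/3}s)$ (Corollary 4).
- For every $\delta>0$, the factor $C$ can predict order $s^{1-\delta}$ epochs when a number depending only on $\delta$ suffices (Corollary 5).

The closest results concern *randomized* coordinate and projection methods, whose advantage over CG is known (Lee and Sidford, 2013; Dereziński et al., 2024). We are not aware of an earlier unbounded separation in favor of plain cyclic coordinate descent on positive definite systems with unit diagonal.

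**Notation.** A *correlation matrix* is a real symmetric positive definite matrix with unit diagonal. The eigenvalues of $G$ are $\nu_1(G)\ge\dots\ge\nu_s(G)$, and $\kappa=\nu_1/\nu_s$. We write $\|\cdot\|$ for the Euclidean and spectral norms. We write $\|v\|_G=(v^\top Gv)^{1/2}$ for the energy norm and use the same symbol for the induced operator norm. The first canonical vector is $\mathbf e_1$. Logarithms are natural.

## 2 Background

### 2.1 Problem setting

For $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, let
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \frac1{2n}\|y-X\beta\|^2+e^\lambda\|\beta\|_1 .$$
Let $\hat S$ be the support of $\hat\beta$, of size $s$, and assume that $X_{\hat S}$ has full column rank. The Jacobian $\hat{\mathcal J}$ of Bertrand et al. (2020, Proposition 1) vanishes outside $\hat S$ and satisfies
$$X_{\hat S}^\top X_{\hat S}\,\hat{\mathcal J}_{\hat S}=-ne^\lambda\operatorname{sign}\hat\beta_{\hat S}.$$

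Let $D$ be the diagonal matrix of column norms of $X_{\hat S}$. In the variable $x=D\mathcal J_{\hat S}$, the system reads
$$Gx=b,\qquad G=D^{-1}X_{\hat S}^\top X_{\hat S}D^{-1},\qquad b=-ne^\lambda D^{-1}\operatorname{sign}\hat\beta_{\hat S}.\tag{1}$$
Here $G$ is a correlation matrix, and $\|x\|_G=\|X_{\hat S}\mathcal J_{\hat S}\|$ is the norm used in their Proposition 2.

Every correlation matrix $G$ and every $b$ without zero entries arise in this way. Take $n=p=s$, $\lambda=-\log n$, and
$$X=G^{1/2}\operatorname{diag}(1/|b_j|),\qquad \hat\beta=-\operatorname{sign}b,\qquad y=X\hat\beta+X^{-\top}\operatorname{sign}\hat\beta .$$
The optimality conditions hold and the solution is unique. Moreover, $\hat\beta$ and $D$ depend only on $b$.

### 2.2 Coordinate descent

Implicit forward differentiation performs $x_j\leftarrow x_j+b_j-(Gx)_j$ for $j=1,\dots,s$. This is the Gauss–Seidel method. Let $M$ be the lower triangular part of $G$, diagonal included, so that $M+M^\top=I+G$. One epoch multiplies the error by
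$$T=I-M^{-1}G .$$
The factor of Bertrand et al. is $C=\|T\|_G$. Each update is an exact line minimization with unit curvature, hence
$$\|v\|_G^2-\|Tv\|_G^2=\|v-Tv\|^2\qquad\text{for all }v.\tag{2}$$

Later work on non-smooth differentiation covers more general problems and solvers (Bertrand et al., 2022; Bolte et al., 2022; Grazzi et al., 2024). For linear systems, Xu and Zikatanov (2002) give an identity for $C$, and Yu and Diakonikolas (2026) give tight bounds for the closely related Kaczmarz method. Oswald (1994) and Sun and Ye (2021) study how *slow* cyclic updates can be. We study how *fast* they can be.

### 2.3 Matrix–vector methods

Throughout, CG is applied to (1) and started at zero, so it includes diagonal scaling. Without scaling the comparison would be trivial, since one epoch solves any diagonal system.

We use two standard facts (Greenbaum, 1997, Chapter 3).

- After $m$ products, the relative energy error of CG is at most $\max_i|P(\nu_i)|$, for every polynomial $P$ of degree at most $m$ with $P(0)=1$.
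- On an interval $[a,\chi a]$ with $a>0$, some such polynomial is bounded in absolute value by
$$2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^m\le 2e^{-2m/\sqrt\chi}.\tag{3}$$

Axelsson and Lindskog (1986) treat large eigenvalues separately, and Spielman and Woo (2009) deduce a bound involving the cube root of the trace. Our upper bound follows their argument, with a new spectral inequality in place of the trace.

Lower bounds go back to Nemirovski and Yudin (1983); see Dereziński et al. (2026) for randomized algorithms. These proofs hide the matrix behind a rotation. A general rotation preserves neither the unit diagonal nor the speed of coordinate descent, so they do not apply directly here.

## 3 Limits of implicit forward differentiation

### 3.1 The one-epoch factor

> **Proposition 1.** For every correlation matrix $G$,
> $$C\ \ge\ \max_i\frac{|1-\nu_i|}{1+\nu_i}\ \ge\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
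> In particular, the relative error of CG after $m$ products is at most $2C^m$. For $G_{ij}=\rho^{|i-j|}$ with $0<\rho<1$ and $s\ge2$, one has $C=\rho$, and the right-hand side tends to $\rho$ as $s\to\infty$.

The proof, in Appendix A.1, is a short consequence of the classical identity (2). Thus no estimate of $C$, however precise, can show an advantage over CG. Any advantage must come from the interaction between consecutive epochs.

### 3.2 Several epochs

Let $\mathcal G(s,k)$ be the set of $s\times s$ correlation matrices with $\|T^k\|_G\le1/2$. On this class, implicit forward differentiation reduces any initial error by a factor $\varepsilon$ within $k\lceil\log_2(1/\varepsilon)\rceil$ epochs. Membership constrains both ends of the spectrum.

> **Proposition 2.** If $G\in\mathcal G(s,k)$, then
> $$\nu_s(G)\ge\frac1{4k}\qquad\text{and}\qquad\operatorname{tr}G^{\,1+1/(16k)}\le2s .$$

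The proof is in Appendix A.2. The second inequality improves on the identity $\operatorname{tr}G=s$, and this improvement produces the logarithm in Corollary 4.

A *matrix–vector method* is a deterministic algorithm that receives $b$, adaptively requests products of $G$ with arbitrary vectors, and returns a vector $x$. Its other computations are unrestricted. Let $N(s,k,\varepsilon)$ be the least number of products with which such a method can guarantee
$$\|x-G^{-1}b\|_G\le\varepsilon\|G^{-1}b\|_G\qquad\text{for all }G\in\mathcal G(s,k)\text{ and all }b .$$
Proposition 1 gives $N(s,1,1/2)\le2$. From $k=2$ on, the answer grows polynomially with $s$.

> **Theorem 3.** Let $k\ge2$ be an integer, let $0<\varepsilon\le1/2$, and assume that $\tau:=\sqrt k\log(1/\varepsilon)\le s$. Set
> $$\underline a=\max\Big\{\frac19,\ \frac13-\frac{100}k\Big\},\qquad \overline a=\frac13-\frac1{75k}.$$
> Then
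> $$\Big\lfloor 2^{-10}\,\tau\,(s/\tau)^{\underline a}\Big\rfloor\ \le\ N(s,k,\varepsilon)\ \le\ 7\,\tau\,(s/\tau)^{\overline a}.$$
> CG achieves the upper bound. The lower bound still holds when $b$ is required to have no zero entry.

The upper bound is proved in Appendix A.3 and the lower bound in Appendix A.5. By Section 2.1, the lower bound applies to the Jacobian of an ordinary Lasso, even for methods that are given $\hat\beta$ and the column norms.

**Table 1.** Cost of halving the error on $\mathcal G(s,k)$, for large $s$.

| Epochs of coordinate descent | Products, best deterministic method |
|---|---|
| $k=1$ | at most $2$ |
| $k=2$ | between $\Omega(s^{1/9})$ and $O(s^{49/150})$ |
| $2\le k\le\log s$ | $k^{1/3}s^{1/3-\Theta(1/k)}$, up to constants |
| $\log s\le k\le s^2$ | $\Theta\big((ks)^{1/3}\big)$ |

We can now compare the two algorithms on the same matrix. Let $k(G)$ be the least $k$ with $\|T^k\|_G\le1/2$. Let $m(G)$ be the least number of CG iterations that halves the error for every $b$.

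> **Corollary 4.** Over all $s\times s$ correlation matrices, as $s\to\infty$,
> $$\sup_G\frac{m(G)}{k(G)}=\Theta\Big(\frac{s^{1/3}}{(\log s)^{2/3}}\Big).$$

The bound $C^j$ certifies halving after about $1/(1-C)$ epochs. The next statement measures how pessimistic this can be.

> **Corollary 5.** For $k\ge2$ and $s\ge6$,
> $$\frac1{240}\,s^{\max\{1/4,\ 1-300/k\}}\ \le\ \sup_{G\in\mathcal G(s,k)}\frac1{1-C}\ \le\ 16k^2s^{1-1/(17k)} .$$

Both corollaries are proved in Appendix A.6.

**Remark (symmetric sweeps).** A backward epoch is the $G$-adjoint of a forward epoch. Alternating the two directions therefore gives a self-adjoint iteration with spectral radius $C^2$. By Corollary 5, for every $\delta>0$ this common symmetrization can raise the halving time from $O_\delta(1)$ to $\Omega(s^{1-\delta})$ epochs.

**Remark (scope).** The lower bound does not cover randomized methods, or methods that read entries of $G$ to build a preconditioner. The hard designs are artificial and the constants are large, so we do not claim that they explain a particular experiment.

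## 4 Hard designs

The construction has integer parameters $d,\ell\ge1$ and real parameters $\alpha,\mu\in(0,1)$ and $\eta\in(0,1]$. It combines three ingredients.

**Long-range correlations.** Let $F$ be the $d\times d$ lower triangular Toeplitz matrix whose first column lists the Taylor coefficients of $(1-z)^{-\alpha}$. Put $A=(F+F^\top)/2$. This correlation matrix has an eigenvalue of order $d^\alpha$. It also dominates the skew-symmetric part of $F$, up to a factor independent of $d$ (Lemma A.1).

**A chain.** Let $Y$ be the $2\ell\times2\ell$ symmetric tridiagonal matrix with zero diagonal, $Y_{12}=1/\sqrt2$, and $Y_{t,t+1}=1/2$ for $t\ge2$. Its eigenvalues are the zeros of the Chebyshev polynomial of degree $2\ell$, so $\|Y\|<1$. Write $\Sigma=I-Y=R^\top R$, where $R$ is the bidiagonal Cholesky factor. Define
$$B=\sqrt{\tfrac{1-\mu}2}\,A^{1/2}\otimes R,\qquad W=\mu I+B^\top B,\qquad H=W+B^\top B=\mu I+(1-\mu)A\otimes\Sigma .$$
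These matrices are indexed by pairs $(i,t)$ with $1\le i\le d$ and $1\le t\le2\ell$. We call $t$ the *depth*. Coordinates are visited by increasing $i$ and, for each $i$, odd depths come before even depths.

**Damping features.** We place two further groups of $2d\ell$ coordinates in front of $H$:
$$G_0=\begin{pmatrix}I&\sqrt{1-\eta}\,I&0\\ \sqrt{1-\eta}\,I&I&\sqrt\eta\,B\\0&\sqrt\eta\,B^\top&H\end{pmatrix}.$$
This is a correlation matrix of size $6d\ell$, because for $v=(v_1,v_2,v_3)$,
$$\|v\|_{G_0}^2=\|v_1+\sqrt{1-\eta}\,v_2\|^2+\|\sqrt\eta\,v_2+Bv_3\|^2+\|v_3\|_W^2 .\tag{4}$$

The role of the damping features can be read from (2). An epoch removes only the squared *Euclidean* norm of its step, which may be far smaller than the step's energy. A step $\Delta$ of the third group leaves a residual $B\Delta$ in the second group, and the Euclidean norm of this residual does reflect the energy of $\Delta$. Later epochs remove it. The first group sets the rate $\eta$ of this removal.

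> **Proposition 6.** Given an integer $k\ge2$, choose
> $$(\alpha,\mu,\eta)=\begin{cases}(1/4,\ 4/5,\ 1)&\text{if }k<400,\\ (1-200/k,\ 100/k,\ 100/k)&\text{if }k\ge400.\end{cases}\tag{5}$$
> Then $G_0\in\mathcal G(6d\ell,k)$ for all $d$ and $\ell$.

The proof is in Appendix A.4. In contrast, a matrix–vector product advances by only one unit of depth. Solving the system requires reaching a depth of order $\min\{\ell,\sqrt{kd^\alpha}\}$.

## Conclusion

The one-epoch factor of implicit forward differentiation cannot certify an advantage over diagonally scaled conjugate gradient. Such an advantage nevertheless exists, and it can be polynomial when two epochs halve the error. Its largest size, for halving the worst-case energy error in exact arithmetic, is of order $s^{1/3}/\log^{2/3}s$. Since every correlation matrix arises from a Lasso problem, these statements hold equally for Gauss–Seidel on general positive definite systems. We leave open the exact exponent for each fixed $k$, and the extension of the lower bound to randomized matrix–vector methods.

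## References

- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.
- Q. Bertrand, Q. Klopfenstein, M. Blondel, S. Vaiter, A. Gramfort, and J. Salmon. Implicit differentiation of Lasso-type models for hyperparameter optimization. *ICML*, 2020.
- Q. Bertrand, Q. Klopfenstein, M. Massias, M. Blondel, S. Vaiter, A. Gramfort, and J. Salmon. Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. *JMLR*, 2022.
- J. Bolte, E. Pauwels, and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. arXiv:2206.00457, 2022.
- M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- M. Dereziński, D. LeJeune, D. Needell, and E. Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. arXiv:2405.05818, 2024.
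- I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.
- R. Grazzi, M. Pontil, and S. Salzo. Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. arXiv:2403.11687, 2024.
- A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.
- R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.
- M. Kac, W. L. Murdock, and G. Szegő. On the eigen-values of certain Hermitian forms. *J. Rational Mech. Anal.*, 1953.
- Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.
- A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 1994.
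- S. K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.*, 1972.
- D. A. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.
- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.
- R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 1996.
- C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.*, 2009.
- J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.*, 2002.
- R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

## A Proofs

### A.1 Proof of Proposition 1

Let $\phi$ be a unit eigenvector of $G$ with eigenvalue $\nu$, and put $v=G^{-1}M\phi$. Then $v-Tv=\phi$, so (2) gives $\|Tv\|_G^2=\|v\|_G^2-1$. By the Cauchy–Schwarz inequality,
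$$\frac{1+\nu}2=\phi^\top M\phi=\phi^\top Gv\le\sqrt\nu\,\|v\|_G .$$
Therefore
$$C^2\ge1-\frac{4\nu}{(1+\nu)^2}=\Big(\frac{1-\nu}{1+\nu}\Big)^2 .$$
Let $c=\max_i|1-\nu_i|/(1+\nu_i)$. The spectrum lies in $[\frac{1-c}{1+c},\frac{1+c}{1-c}]$, so $\sqrt\kappa\le\frac{1+c}{1-c}$. This is the second inequality. The bound for CG follows from (3).

For the example, (2) shows that $1-C^2$ is the smallest eigenvalue of $M^{-1}GM^{-\top}$. When $G_{ij}=\rho^{|i-j|}$, summing a geometric series gives
$$G=M\big((1-\rho^2)I+\rho^2\mathbf e_1\mathbf e_1^\top\big)M^\top .$$
Hence $C=\rho$ for $s\ge2$. The extreme eigenvalues of $G$ tend to $\big(\frac{1+\rho}{1-\rho}\big)^{\pm1}$ (Kac et al., 1953), which gives the limit. ∎

### A.2 Proof of Proposition 2

Steps 2 and 3 are a finite-matrix counterpart of classical arguments for Volterra operators (Gohberg and Krein, 1970) and conjugate functions (Pichorides, 1972).

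**Step 1: the skew-symmetric part is controlled.** Since $\|T\|_G\le1$ and $\|T^k\|_G\le1/2$,
$$\|(I-T)^{-1}\|_G\le\sum_{j\ge0}\|T^j\|_G\le2k .\tag{6}$$
As $(I-T)^{-1}=G^{-1}M$, this says that $\|G^{-1/2}MG^{-1/2}\|\le2k$. Write
$$2G^{-1/2}MG^{-1/2}=I+G^{-1}+K,\qquad K=G^{-1/2}(M-M^\top)G^{-1/2}.$$
Taking the symmetric or skew-symmetric part does not increase the norm. Thus $\nu_s\ge1/(4k)$ and $\|K\|\le\theta:=4k$.

**Step 2: a determinant inequality.** Fix $x>0$ and let $E=(xG)^{1/2}(I+xG)^{-1/2}$. The matrix $G+M-M^\top=2M-I$ is triangular with unit diagonal. Hence
$$(1+x)^s=\det\big(I+x(2M-I)\big)=\det(I+xG)\det(I+EKE).$$
Let $\sigma_1\ge\dots\ge\sigma_s$ be the singular values of $EKE$. This matrix is real and skew-symmetric, so $\det(I+EKE)=\prod_i(1+\sigma_i^2)^{1/2}$.

Horn's inequality for the singular values of a product gives
$$\prod_{i\le r}\sigma_i\le\prod_{i\le r}\frac{\theta x\nu_i}{1+x\nu_i}\qquad(1\le r\le s).$$
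Such inequalities between two non-increasing sequences imply the same inequality between the sums of their images under $f$, whenever $f$ is increasing and $u\mapsto f(e^u)$ is convex (Horn and Johnson, 1991, Section 3.3). Taking $f(\sigma)=\log(1+\sigma^2)$ yields
$$(1+x)^s\le\prod_i\big((1+x\nu_i)^2+\theta^2x^2\nu_i^2\big)^{1/2}=\prod_i\big|1+(1+\mathrm i\theta)x\nu_i\big| .\tag{7}$$

**Step 3: integration.** Let $h(\zeta)=\zeta-\log(1+\zeta)$ and $q=1+1/(16k)$. Since $\sum_i\nu_i=s$, inequality (7) is equivalent to
$$\sum_i\operatorname{Re}h\big((1+\mathrm i\theta)x\nu_i\big)\le s\,h(x).\tag{8}$$
Because $1<q<2$, there is a constant $c_q\in(0,\infty)$ such that
$$\int_0^\infty h(\zeta x)\,x^{-q-1}\,dx=c_q\zeta^q\qquad(\operatorname{Re}\zeta>0).$$
Indeed, this holds for $\zeta>0$ by a change of variable, and both sides are analytic. Integrating (8) against $x^{-q-1}$ gives, with $\varphi=\arctan\theta$,
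$$\frac{\cos(q\varphi)}{\cos^q\varphi}\,\operatorname{tr}G^q\le s .$$

Put $\delta=\pi/2-\varphi=\arctan\frac1{4k}\ge\frac\pi{16k}$. Then $(q-1)\varphi\le\frac{\pi}{32k}\le\delta/2$, and so
$$\cos(q\varphi)\ge\sin(\delta/2)\ge\tfrac12\sin\delta=\tfrac12\cos\varphi\ge\tfrac12\cos^q\varphi .$$
Thus $\operatorname{tr}G^q\le2s$. ∎

### A.3 Proof of the upper bound in Theorem 3

Keep $q=1+1/(16k)$, and set
$$r=\tau(s/\tau)^{1/(2q+1)},\qquad\Lambda=(2s/r)^{1/q}.$$
Then $r\ge\tau\ge\log2$ and $\tau\sqrt\Lambda\le\sqrt2\,r$. By Proposition 2, every eigenvalue of index larger than $\lceil r\rceil$ lies in $[1/(4k),\Lambda]$.

By (3), some polynomial equal to $1$ at zero is bounded by $\varepsilon$ on this interval and has degree at most
$$\big\lceil\sqrt{k\Lambda}\log(2/\varepsilon)\big\rceil\le1+2\tau\sqrt\Lambda\le1+2\sqrt2\,r .$$
Multiply it by the factors $1-x/\nu_i$ for $i\le\min\{\lceil r\rceil,s\}$. Their product vanishes at these largest eigenvalues and has modulus at most one at the others. So CG reaches accuracy $\varepsilon$ within $2+(1+2\sqrt2)r\le7r$ products. Finally,
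$$\frac1{2q+1}=\frac13-\frac1{72k+3}\le\overline a .\qquad∎$$

### A.4 Proof of Proposition 6

In this section $\theta=\tan(\pi\alpha/2)$ and $K_A=(F-F^\top)/2$.

**Lemma A.1.** *The matrix $A$ is a correlation matrix, $\nu_1(A)\ge d^\alpha/2$, and $|v^*K_Av|\le\theta\,v^*Av$ for all $v\in\mathbb C^d$.*

*Proof.* The diagonal entries of $F$ equal one. Since $\alpha<1$, the function $(1-z)^{-\alpha}$ is in the Hardy space $H^1$, and
$$v^*Fv=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm i\psi})^{-\alpha}\Big|\sum_jv_je^{\mathrm ij\psi}\Big|^2d\psi .$$
The first factor has argument in $(-\pi\alpha/2,\pi\alpha/2)$. On the left, $v^*Fv=v^*Av+v^*K_Av$, where the first term is real and the second is purely imaginary. This proves positive definiteness and the bound on $K_A$.

The sum of the entries of $F$ is the coefficient of $z^{d-1}$ in $(1-z)^{-\alpha-2}$. Hence
$$\nu_1(A)\ge\frac{\mathbf 1^\top F\mathbf 1}d=\prod_{j=2}^d\Big(1+\frac\alpha j\Big)\ge\prod_{j=2}^d\Big(1+\frac1j\Big)^\alpha\ge\frac{d^\alpha}2 .\qquad∎$$

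**Lemma A.2.** *Let $M_H$ be the lower triangular part of $H$ in the visiting order, diagonal included. Put $V=W^{-1/2}M_HW^{-1/2}-I$ and $\omega=(1-\mu)/(2\mu)$. Then*
$$V+V^\top=(1-\mu)W^{-1},\qquad\|V\|\le\omega+\max\{\omega,\theta\}.$$

*Proof.* We have $M_H+M_H^\top=I+H=2W+(1-\mu)I$, which gives the identity. Since $W\succeq\mu I$, the symmetric part of $V$ has norm at most $\omega$.

The visiting order gives
$$M_H-M_H^\top=(1-\mu)\,(K_A\otimes\Sigma+I\otimes K_\Sigma),$$
where $K_\Sigma$ is $Y$ with the signs of its even rows reversed. Thus $\|K_\Sigma\|\le1$. By Lemma A.1, the Hermitian matrices $(\theta A\pm\mathrm iK_A)\otimes\Sigma$ are positive semidefinite. Hence, for all complex $v$,
$$\tfrac12\big|v^*(M_H-M_H^\top)v\big|\le\theta\|Bv\|^2+\omega\mu\|v\|^2\le\max\{\omega,\theta\}\,v^*Wv .$$
The skew-symmetric part of $V$ is normal, so its norm is at most $\max\{\omega,\theta\}$. ∎

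**The recursion.** Let $v^{(j)}=(v_1^{(j)},v_2^{(j)},v_3^{(j)})$ be the error after $j$ epochs on $G_0$. Define
$$u_j=\sqrt\eta\,v_2^{(j)}+Bv_3^{(j)},\qquad z_j=W^{1/2}v_3^{(j)},\qquad Q_j=\|u_j\|^2+\|z_j\|^2 .$$
Epoch $j+1$ has three stages.

1. The first group sets $v_1=-\sqrt{1-\eta}\,v_2$. By (4), the squared energy norm is now $Q_j$.
2. The second group replaces $v_2$ by $(1-\eta)v_2-\sqrt\eta\,Bv_3$. This turns $u_j$ into $(1-\eta)u_j$.
3. The third group adds to $v_3$ the step $\Delta_j$ defined by $M_H\Delta_j=-Wv_3^{(j)}-(1-\eta)B^\top u_j$.

Put $Z=I+V$, $w_j=W^{-1/2}B^\top u_j$ and $\delta_j=z_{j+1}-z_j$. Since $B^\top B\preceq W$, we have $\|w_j\|\le\|u_j\|$. The three stages give
$$Z\delta_j=-z_j-(1-\eta)w_j,\qquad u_{j+1}=(1-\eta)u_j+B\Delta_j .\tag{9}$$
Stage 3 lowers (4) by $\|\Delta_j\|^2$ and does not change its first term. No stage increases (4). Therefore
$$Q_j-Q_{j+1}=\eta(2-\eta)\|u_j\|^2+\|\Delta_j\|^2,\qquad\|v^{(j+1)}\|_{G_0}^2\le Q_j\le\|v^{(j)}\|_{G_0}^2 .\tag{10}$$

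**Case $k<400$.** Here $\omega=1/8$ and $\theta=\sqrt2-1$, so $\|V\|<0.54<1/\sqrt3$. Since $\eta=1$, (9) gives $z_1=Vg$ with $g=Z^{-1}z_0$. As $V+V^\top\succeq0$,
$$\|z_0\|^2=\|g+Vg\|^2\ge\|g\|^2+\|Vg\|^2\ge4\|z_1\|^2 .$$
When $\eta=1$, the first two terms of (4) vanish after stage 2. Applying this to the second epoch,
$$\|v^{(2)}\|_{G_0}\le\|z_1\|\le\tfrac12\|z_0\|\le\tfrac12\|v^{(0)}\|_{G_0}.$$
So two epochs suffice.

**Case $k\ge400$.** Now $\eta=\mu\le1/4$ and $\alpha=1-2\mu$. Thus $\theta=\cot(\pi\mu)\le1/(\pi\mu)\le\omega$, and
$$\|Z\|\le1+2\omega=1/\mu .$$
Put $g_j=W^{-1/2}\Delta_j=W^{-1}\delta_j$ and $\mathcal E=(Q_0/\mu)^{1/2}$. From (10) and $W\succeq\mu I$,
$$\sum_{j\ge0}\|w_j\|^2\le\sum_{j\ge0}\|u_j\|^2\le\mathcal E^2,\qquad\sum_{j\ge0}\|g_j\|^2\le\mathcal E^2 .\tag{11}$$

It remains to control $z_j$. As in hypocoercivity arguments (Villani, 2009), we use a cross term,
$$\Phi_j=\langle z_j,Zw_j\rangle,\qquad|\Phi_j|\le\frac{Q_j}{2\mu}\le\frac{\mathcal E^2}2 .$$
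Since $B^\top B=W-\mu I$, the second equation in (9) becomes $w_{j+1}-w_j=\delta_j-\mu(w_j+g_j)$. Using the first equation in (9),
$$\begin{aligned}\Phi_{j+1}-\Phi_j&=\langle Z^\top\delta_j,w_{j+1}\rangle+\langle z_j,Z(w_{j+1}-w_j)\rangle\\&=\langle Z^\top\delta_j,w_{j+1}\rangle-\|z_j\|^2-\big\langle z_j,\ (1-\mu)w_j+\mu Z(w_j+g_j)\big\rangle .\end{aligned}$$
Lemma A.2 gives $Z^\top\delta_j=(I-V)\delta_j+(1-\mu)g_j$. Since $V+V^\top\succeq0$, we also have
$$\|(I-V)\delta_j\|\le\|Z\delta_j\|\le\|z_j\|+\|w_j\|.$$
Consequently,
$$\|z_j\|^2\le\Phi_j-\Phi_{j+1}+\big(\|z_j\|+\|w_j\|+\|g_j\|\big)\|w_{j+1}\|+\|z_j\|\big(2\|w_j\|+\|g_j\|\big).$$

Let $\mathcal Z^2=\sum_{j<k}\|z_j\|^2$. Summing over $j<k$ and applying the Cauchy–Schwarz inequality with (11) gives $\mathcal Z^2\le3\mathcal E^2+4\mathcal E\mathcal Z$. Hence $\mathcal Z^2\le(2+\sqrt7)^2\mathcal E^2\le22\,\mathcal E^2$. Since $Q_j$ is non-increasing,
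$$\|v^{(k)}\|_{G_0}^2\le Q_{k-1}\le\frac1k\sum_{j<k}Q_j\le\frac{23\,Q_0}{\mu k}\le\frac{23}{100}\|v^{(0)}\|_{G_0}^2 .\qquad∎$$

### A.5 Proof of the lower bound in Theorem 3

We adapt the resisting oracle for tridiagonal quadratics (Nemirovski and Yudin, 1983; Nesterov, 2004). We use only rotations under which coordinate descent is invariant.

Let $\ell=\lfloor2^{-10}\tau(s/\tau)^{\underline a}\rfloor$, and assume $\ell\ge1$, since otherwise there is nothing to prove. Then $\ell\le2^{-10}s$. Set $d=\lfloor s/(10\ell)\rfloor\ge s/(20\ell)$, and take $G_0$ with the parameters (5).

Consider a method that uses $\ell-1$ products. Call its queries $x_1,\dots,x_{\ell-1}$ and its output $x_\ell$.

**Step 1: admissible rotations.** Split the coordinates of $G_0$ into $2d+2$ consecutive *cells*. The first two groups form one cell each. In the third group, there is one cell for each $i$ and each parity of the depth. The diagonal block of $G_0$ on every cell is the identity.

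Since $6d\ell+(2d+2)\ell\le10d\ell\le s$, we can split $\{1,\dots,s\}$ into consecutive intervals, one per cell and in the same order, each exceeding its cell in size by at least $\ell$. Let $U\in\mathbb R^{s\times6d\ell}$ have orthonormal columns, each supported on the interval of its cell. Put
$$G=I+U(G_0-I)U^\top .$$
This matrix is obtained by padding $G_0$ with an identity matrix and conjugating by a block diagonal orthogonal matrix. Its diagonal blocks remain identities, so it is a correlation matrix. Its lower triangular part equals its block lower triangular part, and is therefore conjugated in the same way. The same then holds for $T$. Errors on padding coordinates vanish in one epoch, so $G\in\mathcal G(s,k)$ by Proposition 6.

**Step 2: choosing the columns.** Fix the columns of depth one in advance. Let $\phi$ be a unit eigenvector of $A$ for $\nu_1(A)$, and put
$$c=\phi\otimes\mathbf e_1,\qquad b=U(0,0,c).$$
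The vector $b$ is thus determined before the method starts.

After query $x_j$, choose the columns of depth $j+1$ orthogonal to $x_1,\dots,x_j$. After the output, choose all remaining columns orthogonal to $x_1,\dots,x_\ell$. The $\ell$ spare dimensions in each interval make these choices possible.

For every $j\le\ell$, the vector $U^\top x_j$ is then supported on depths at most $j$. Entries of $G_0$ vanish between depths that differ by more than one. So $Gx_j$ involves only columns of depth at most $j+1$, and it can be returned when requested. All answers are consistent with the final matrix $G$.

**Step 3: the remaining error.** We have $G^{-1}b=UG_0^{-1}(0,0,c)$. The vector $G_0^{-1}(0,0,c)$ minimizes $\frac12\|v\|_{G_0}^2-c^\top v_3$. By (4), its third block is $W^{-1}c$ and its squared energy norm is $c^\top W^{-1}c$.

Let $W_r$ and $Y_r$ be the principal submatrices of $W$ and $Y$ on depths at most $r$. Using (4) again, and then minimizing over vectors supported on depths at most $\ell$,
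$$\|x_\ell-G^{-1}b\|_G^2\ge\|(U^\top x_\ell)_3-W^{-1}c\|_W^2\ge c^\top W_{2\ell}^{-1}c-c^\top W_\ell^{-1}c .$$

Put $\gamma=(1-\mu)\nu_1(A)/2$, and define $\xi>0$ by $\cosh\xi=1+\mu/\gamma$. The three-term recurrence for tridiagonal determinants gives
$$\det\big((\cosh\xi)I-Y_r\big)=2^{1-r}\cosh(r\xi).$$
It also shows that the minor without the first row and column is $2^{1-r}\sinh(r\xi)/\sinh\xi$. By Cramer's rule,
$$c^\top W_r^{-1}c=\frac1\gamma\,\mathbf e_1^\top\big((\cosh\xi)I-Y_r\big)^{-1}\mathbf e_1=\frac{\tanh(r\xi)}{\gamma\sinh\xi}.$$
Therefore
$$\frac{\|x_\ell-G^{-1}b\|_G^2}{\|G^{-1}b\|_G^2}\ge1-\frac{\tanh(\ell\xi)}{\tanh(2\ell\xi)}=\frac1{2\cosh^2(\ell\xi)} .\tag{12}$$

**Step 4: the parameters.** In both cases of (5), $\mu/(1-\mu)\le1600/k$ and $\underline a\le\alpha/(2+\alpha)$. The first inequality and Lemma A.1 give
$$\xi^2\le\frac{2\mu}\gamma\le\frac{12800}{k\,d^\alpha}.$$
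The second gives $\ell^{2+\alpha}\le2^{-20}\tau^2s^\alpha$. Since $d^\alpha\ge s^\alpha/(20\ell^\alpha)$,
$$\ell^2\xi^2\le\frac{256000}{2^{20}}\,\frac{\tau^2}k\le\frac14\log^2(1/\varepsilon).$$
Thus $\cosh^2(\ell\xi)<1/\varepsilon$. The right-hand side of (12) is strictly larger than $\varepsilon/2\ge\varepsilon^2$, so the method fails. Hence $N(s,k,\varepsilon)\ge\ell$.

**Step 5: removing zero entries.** Steps 2 and 3 work for any sequence of queries. So (12) remains true if the method is given some other fixed vector $b'$ as input. The spectrum of $G$ and the value of $\|G^{-1}b\|_G$ do not depend on the choices in Step 2. Hence $\|G^{-1}(b'-b)\|_G\to0$ as $b'\to b$, uniformly over these choices. The inequality in Step 4 is strict, so the method also fails on every $b'$ close enough to $b$. We choose one without zero entries. ∎

### A.6 Proofs of Corollaries 4 and 5

**Corollary 4.** Write $k=k(G)$. If $k=1$, then $m(G)\le2$ by Proposition 1. If $k\ge s$, then $m(G)\le k$, because CG terminates within $s$ steps. Otherwise, Theorem 3 with $\varepsilon=1/2$ gives
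$$\frac{m(G)}k\le7k^{-2/3+1/(150k)}s^{1/3-1/(75k)}\le\frac{8s^{1/3}}{(\log s)^{2/3}}\,u^{2/3}e^{-u/75},\qquad u=\frac{\log s}k .$$
The function $u^{2/3}e^{-u/75}$ is bounded, which proves the upper bound.

For the lower bound, take $k=\lceil100\log s\rceil$ and $\varepsilon=1/2$, with $s$ large. Then $\tau(s/\tau)^{\underline a}\ge e^{-1}\tau^{2/3}s^{1/3}$. Applying the lower bound of Theorem 3 to CG gives a matrix with $k(G)\le k$ and $m(G)=\Omega\big((s\log s)^{1/3}\big)$. ∎

**Corollary 5.** By (6),
$$\|v\|_G\le2k\|v-Tv\|_G\le2k\sqrt{\nu_1}\,\|v-Tv\|.$$
With (2), this yields $1-C^2\ge1/(4k^2\nu_1)$. Proposition 2 gives $\nu_1\le2s^{1-1/(17k)}$. The upper bound follows from $1-C\ge(1-C^2)/2$.

For the lower bound, take $G_0$ with $\ell=1$, $d=\lfloor s/6\rfloor\ge s/12$ and the parameters (5). Pad it with an identity matrix to size $s$. The resulting matrix $G$ lies in $\mathcal G(s,k)$, and
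$$\nu_1(G)\ge\nu_1(H)\ge(1-\mu)\,\nu_1(A)\ge s^\alpha/120 .$$
Proposition 1 gives $1/(1-C)\ge\nu_1(G)/2$. In both cases of (5), $\alpha\ge\max\{1/4,\,1-300/k\}$. ∎
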